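# Subdeterminants and Indefinite Integer Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Delta$ bound the subdeterminants of an integer program in $n$ variables. Del Pia showed that a separable concave quadratic objective with $k$ nonlinear terms can be minimized $\epsilon$-approximately by solving integer linear programs with the same bound $\Delta$, polynomially many in $n$, $\Delta$ and $1/\epsilon$ when $k$ is fixed. He asked whether convex terms can be allowed as well, at least for $\Delta=1$. We show that any number of convex terms can be allowed, for every $\Delta$, and that the $k$ nonconvex variables may enter through arbitrary polynomials. For $\Delta\le2$ the number of integer linear programs is independent of $n$. In the concave case we reduce this number to $(16n\Delta+32/\sqrt\epsilon)^k$, and to $(64/\sqrt\epsilon)^k$ when $\Delta\le 2$. For $\Delta=1$ and fixed $k$ we approximate the indefinite quadratic problem in time $\epsilon^{-k/2}$ times a polynomial. This exponent is optimal under the Strong Exponential Time Hypothesis, and exact optimization is NP-hard already for network flows with one concave arc.

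*Key words:* integer quadratic programming, indefinite objective, approximation algorithm, subdeterminants, total unimodularity

## 1 Introduction

We study the problem

$$\min\{f(x): Wx\le w,\ x\in\mathbb Z^n\},\tag{IP}$$

where $W\in\mathbb Z^{m\times n}$, $w\in\mathbb Z^m$, and $f$ becomes separable and convex once the $k\ge 1$ variables $y=(x_1,\dots,x_k)$ are fixed. Precisely, $f$ is a polynomial of degree at most $d\ge1$, with integer coefficients, of the form

$$f(x)=p_0(y)+\sum_{j>k}\big(p_j(y)\,x_j+q_jx_j^2\big),\qquad q_j\ge0.\tag{1}$$

The polynomials $p_j$ are arbitrary, and $d$ is encoded in unary. The main example is a general separable quadratic function with $k$ concave terms,

$$f(x)=-\sum_{i\le k}q_ix_i^2+\sum_{j>k}q_jx_j^2+h^\top x,\qquad q_1,\dots,q_k>0.\tag{2}$$

By the *concave case* we mean (2) with $q_j=0$ for all $j>k$.

Let $X$ be the feasible set, let $f_{\min}$ and $f_{\max}$ be the infimum and supremum of $f$ on $X$, and put $R:=f_{\max}-f_{\min}$. For rational $\epsilon\in(0,1]$, a point $x\in X$ is an *$\epsilon$-approximate solution* if

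$$f(x)-f_{\min}\le\epsilon R.$$

We are given an integer $\Delta\ge1$ that bounds all subdeterminants of $W$ in absolute value. A *$\Delta$-ILP* is an integer linear program whose constraint matrix obeys the same bound.

The main theorem of Del Pia [6] finds an $\epsilon$-approximate solution in the concave case by solving

$$\Big(3+\Big\lceil\sqrt{k\big((2n\Delta)^2+1/\epsilon\big)}\Big\rceil\Big)^k\tag{3}$$

$\Delta$-ILPs. Section 2.3 of [6] asks whether the objective (2) admits a polynomial-time approximation algorithm when $k$ is fixed and $\Delta=1$. Our main result answers this question and covers all objectives (1) and all $\Delta$. Throughout, we write

$$\rho:=\begin{cases}\Delta&\text{if }\Delta\le2,\\ n\Delta&\text{if }\Delta\ge3.\end{cases}$$

**Theorem 1.** *Suppose that (IP) has an optimal solution. An $\epsilon$-approximate solution can be found by solving at most*

$$2\left(\frac{6d^2k\rho}{\epsilon}\right)^k$$

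*$\Delta$-ILPs. Each of them is constructed in time polynomial in $\Delta$ and in the sizes of (IP) and $\epsilon$.*

Our second result improves the bound (3) in its own setting.

**Theorem 2.** *In the concave case, one can find an $\epsilon$-approximate solution, or detect that (IP) is infeasible or unbounded, by solving at most*

$$\left(16\rho+\frac{32}{\sqrt\epsilon}\right)^k$$

*$\Delta$-ILPs. Their constraints are $Wx\le w$ and variable bounds. Each of them is constructed in time polynomial in the sizes of (IP) and $\epsilon$.*

The ratio of (3) to this bound is at least $(\sqrt k/33)^k$, so the factor $k^{k/2}$ is removed for every $\Delta$. We have not optimized the constants, and for small $k$ the bound (3) can be smaller. For $\Delta=2$ the factor $n^k$ is removed as well. Since 2-ILPs can be solved in polynomial time [2], we obtain the following.

**Corollary 1.** *Let $\Delta\le2$, and suppose that (IP) has an optimal solution. An $\epsilon$-approximate solution can be found in time $(12d^2k/\epsilon)^k\cdot\mathrm{poly}$, and in time $(64/\sqrt\epsilon)^k\cdot\mathrm{poly}$ in the concave case. Here $\mathrm{poly}$ is a polynomial in the sizes of (IP) and $\epsilon$ whose degree does not depend on $k$.*

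Thus for $\Delta=2$ approximation is fixed-parameter tractable in $k$, $d$ and $1/\epsilon$. The bound (3) does not give this even in the concave case.

### 1.1 The totally unimodular case

When $W$ is totally unimodular (TU), that is, $\Delta=1$, indefinite quadratic objectives admit the same exponent of $1/\epsilon$ as concave ones.

**Theorem 3.** *Let $k$ be fixed, let $W$ be TU, let $d=2$, and suppose that (IP) has an optimal solution. An $\epsilon$-approximate solution can be found in time $\epsilon^{-k/2}$ times a polynomial in the sizes of (IP) and $\epsilon$.*

The next result shows that this exponent is best possible. It also settles the question in [6] about exact optimization for fixed $k$ and $\Delta\le 2$.

**Theorem 4.** *Restrict the concave case to network flow constraints with bounds on the arcs. Finding an optimal solution is NP-hard for $k=1$. Moreover, under the Strong Exponential Time Hypothesis (SETH), there are no $k\ge1$ and $\delta>0$ for which an $\epsilon$-approximate solution can be found in time $\epsilon^{-(k/2-\delta)}$ times a polynomial in the sizes of (IP) and $\epsilon$.*

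## 2 Related problems and algorithms

### 2.1 Related problems

**Few integer variables.** Vavasis [21] gave an approximation algorithm for continuous quadratic programming with a fixed number of negative eigenvalues. Del Pia extended it to a fixed number of integer variables, first for objectives of fixed rank [7] and then for a fixed number of negative eigenvalues [9]. In fixed dimension, polynomial objectives can be approximated [5] and quadratic ones can be minimized exactly [1] over the integer points of a polytope.

If $W$ is TU and the *total* number of nonlinear variables in (2) is fixed, the linear variables can be made continuous and [7] applies. This reduction is not available when there are many convex terms, or when $\Delta\ge2$.

**Bounded subdeterminants.** Hochbaum and Shanthikumar [13] reduce separable convex integer minimization to linear problems by means of a proximity theorem, which we use. Del Pia and Ma [10] prove proximity theorems for approximate solutions in the concave case. We know of no earlier improvement of (3), and of no earlier polynomial-time approximation algorithm for (2) with a TU matrix, fixed $k$, and arbitrarily many convex terms.

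**Hardness.** Quadratic programming with one negative eigenvalue is NP-hard [18], even over a box [3]. The constraints in [18] are not TU, and the objective in [3] is not separable.

### 2.2 Proof techniques

The analysis in [6] compares the error of linearizing the concave terms with $R$. Convex terms can destroy this comparison. For example, $x_2^2-x_1^2$ has range $2U+1$ on $\{0\le x_1\le U,\ 0\le x_2-x_1\le1\}$, while linearizing $-x_1^2$ on a fixed number of pieces causes an error of order $U^2$.

For Theorem 1 we therefore fix the nonconvex variables instead of linearizing them. We split the difference between a feasible point and an optimal point into many integral pieces, all of whose partial sums are feasible moves. One piece must then be almost free. To show this we use the symmetrization of Minsky and Papert [16] and the discrete Markov inequality of [12, 19], a combination familiar from Nisan and Szegedy [17]. The splitting rests on Lemma 1 below. For $\Delta\ne2$ that lemma is essentially contained in [6] and uses the cone of Cook et al. [4]. For $\Delta=2$ we derive it from a theorem of Veselov and Chirkov [22].

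Theorem 2 keeps the midpoint argument of Vavasis and Del Pia. It uses classical tangent linearizations over a ball, and it branches on several variables at once. Theorem 3 follows the plan of [21, 9], which is to find coordinates in which the concave part is comparable with $R$. The new point is to choose coordinates that preserve integrality and the separability of the convex part.

Theorem 4 cancels a parabola against a linear cost, as in [18]. It uses a variant of the counting networks of Zadeh [23] and of Disser and Skutella [11]; see also [15]. We add arcs that expose the bits of the counter.

### 2.3 Extensions and open questions

The bounds in Theorems 1 and 2 depend on $n$ only through Lemma 1, so any smaller positive integer for which that lemma holds can replace $\rho$. The decomposition in Theorem 1 works for every polynomial $f$. The form (1) is needed only to solve the final subproblems.

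For indefinite objectives and $\Delta\ge2$ we obtain the exponent $k$ of $1/\epsilon$. We do not know whether $k/2$ can be achieved there too.

## 3 Approximation algorithm

In this section we prove Theorem 1.

### 3.1 Description of the algorithm

**Step 1. Boundedness.** Compute an integer $U$ of polynomial size such that every $x\in X$ can be written as $x^0+r$ with $x^0\in X$, $\|x^0\|_\infty\le U$, $r\in\mathbb Z^n$ and $Wr\le0$; see [20, Sections 16.2 and 17.1]. Add the constraints $-U\le x_j\le U$ for all $j$.

From now on $W$ contains the rows of $\pm I$, and $P:=\{x:Wx\le w\}$ is a polytope. The bound $\Delta$ remains valid.

**Step 2. Decomposition.** Let $L:=\lceil d^2(1+k/\epsilon)\rceil$. Build a tree of subproblems whose root is (IP). At a node of depth $i-1<k$, the variables $x_1,\dots,x_{i-1}$ are fixed. Solve two ILPs to find the minimum $\ell$ and the maximum $u$ of $x_i$ over the feasible set of the node, and discard the node if it is infeasible. Otherwise consider the grid

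$$\ell+j(u-\ell)/L,\qquad j=0,\dots,L.\tag{4}$$

For each integer in $[\ell,u]$ at distance less than $\rho$ from the grid, create a child in which $x_i$ is fixed to that integer.

**Step 3. Convex subproblems.** Solve each node of depth $k$ exactly, and return the best solution found.

### 3.2 Operation count

**Proposition 1.** *The algorithm can be carried out by solving at most $2(6d^2k\rho/\epsilon)^k$ $\Delta$-ILPs, each constructed within the time stated in Theorem 1.*

*Proof.* Each end of the grid (4) produces at most $\rho$ children, and every other grid point produces at most $2\rho$. So a node has at most $B:=2\rho L$ children, and $4\le B\le6d^2k\rho/\epsilon$. Step 2 solves at most $2(B^k-1)/(B-1)\le B^k$ ILPs. It remains to solve each of the at most $B^k$ nodes of depth $k$ with one ILP.

Such a node is a separable convex quadratic integer program. Compute an optimal solution $\hat x$ of its continuous relaxation in polynomial time [14], discarding the node if the relaxation is infeasible. The proximity theorem of [13] states that, if the integer program is feasible, it has an optimal solution within $\ell_\infty$-distance $n\Delta$ of $\hat x$. For $j>k$ substitute

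$$x_j=\lceil\hat x_j\rceil-n\Delta+\sum_{r=1}^{2n\Delta}\xi_{jr},\qquad\xi_{jr}\in\{0,1\}.$$

As the cost of $\xi_{jr}$ take the $r$th unit increment of the cost of $x_j$ on this range. The increments are nondecreasing in $r$, so the resulting ILP solves the node. Its matrix consists of repeated columns of $W$ and variable bounds, so it is a $\Delta$-ILP. ∎

### 3.3 Correctness of the algorithm

#### 3.3.1 Boundedness

If $f_{\max}=\infty$, every feasible point is $\epsilon$-approximate, and Step 1 preserves feasibility. Otherwise, for $x=x^0+r$ as in Step 1, the polynomial $t\mapsto f(x^0+tr)$ is bounded on the nonnegative integers and hence constant. Thus $f(x)=f(x^0)$, and Step 1 changes neither $f_{\min}$ nor $f_{\max}$. In both cases it suffices to approximate the bounded problem.

#### 3.3.2 Splitting an integral vector

Let $W_j$ be the $j$th row of $W$. For $g\in\mathbb R^n$ define the pointed cone

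$$C(g):=\{v: W_jv\ge0\text{ if }W_jg\ge0,\quad W_jv\le0\text{ if }W_jg\le0\}.$$

We use three standard facts.

* **(C1)** If $x,x+g\in P$ and $v,g-v\in C(g)$, then $x+v\in P$, because $W_jv$ lies between $0$ and $W_jg$. Also $v_i=0$ whenever $g_i=0$, so fixed variables stay fixed.
* **(C2)** If $g'\in C(g)$, then $C(g')\subseteq C(g)$.
* **(C3)** By Carathéodory's theorem and Cramer's rule, $g$ is a nonnegative combination of at most $n$ integral vectors $c\in C(g)$ with $\|Wc\|_\infty\le\Delta$. In particular $\|c\|_\infty\le\Delta$.

**Lemma 1.** *For every $g\in\mathbb Z^n$ there is $v\in\mathbb Z^n$ with $v,g-v\in C(g)$ and $\|g-2v\|_\infty\le\rho$.*

*Proof.* We may assume $g\neq0$.

Let $\Delta\ge3$. Write $g=\sum_a\lambda_ac^a$ as in (C3), and let $\beta_a$ be an integer nearest to $\lambda_a/2$. Then $0\le\beta_a\le\lambda_a$ and $|\lambda_a-2\beta_a|\le1$, so $v=\sum_a\beta_ac^a$ works.

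Let $\Delta=1$. The polytope $\{v:\lfloor Wg/2\rfloor\le Wv\le\lceil Wg/2\rceil\}$ is integral and contains $g/2$. Any of its vertices works.

Let $\Delta=2$. We use the following theorem of [22]: if $A$ and $b$ are integral, $A$ has rank $r$, and all $r\times r$ minors of $A$ are at most 2 in absolute value, then $\{z\in\mathbb R^r:Az\le b\}$ contains an integer point whenever it is full-dimensional.

Let $E:=\{v:W_jv=0\text{ whenever }W_jg=0\}$ and $r:=\dim E$. Choose a unimodular matrix $(Z\ Z')$ such that the columns of $Z$ form a basis of the lattice $E\cap\mathbb Z^n$. Let $F$ consist of $n-r$ independent rows of $W$ that vanish on $E$. For any matrix $G$ formed by $r$ rows of $W$,

$$\left|\det\begin{pmatrix}G\\F\end{pmatrix}\right|=|\det(GZ)|\cdot|\det(FZ')|,$$

and the last factor is a positive integer. Hence all $r\times r$ minors of $WZ$ are at most 2 in absolute value. Consider the polytope in $\mathbb R^r$ given by

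$$\lceil W_jg/2\rceil-1\le W_jZz\le\lfloor W_jg/2\rfloor+1\qquad\text{for all $j$ with }W_jg\ne0.$$

The point with $Zz=g/2$ satisfies all these inequalities strictly, so the polytope contains an integer point $z$. Put $v:=Zz$. For every $j$, the number $W_jv$ lies between $0$ and $W_jg$, and $|W_j(g-2v)|\le2$. ∎

**Lemma 2.** *For every $g\in\mathbb Z^n$ and every index $i$, there are integral vectors $v^1,\dots,v^L\in C(g)$ with sum $g$ such that $|v_i^a-g_i/L|\le\rho(L-1)/L$ for all $a$.*

*Proof.* Among all ways of writing $g$ as a sum of $L$ integral vectors of $C(g)$, zero vectors allowed, choose one that minimizes $\sum_a(v^a_i)^2$. Suppose that $|v_i^a-v_i^b|>\rho$. Split $v^a+v^b$ again by Lemma 1. The two new vectors lie in $C(g)$ by (C2), and the sum of squares decreases, a contradiction. So the numbers $v_i^a$ differ pairwise by at most $\rho$, and their mean is $g_i/L$. ∎

#### 3.3.3 Decomposition

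**Lemma 3.** *Let $X'$ be the feasible set of a node, let $x^*$ minimize $f$ on $X'$, and let $x^*+g\in X'$. If $v^1,\dots,v^L\in C(g)$ are integral and sum to $g$, then $f(x^*+v^a)\le f(x^*)+\epsilon R/k$ for some $a$.*

*Proof.* For $\lambda\in\{0,1\}^L$ put

$$\Phi(\lambda):=f\Big(x^*+\sum_a\lambda_av^a\Big)-f(x^*).$$

By (C1) the argument of $f$ lies in $X'$, so $0\le\Phi\le R$. On $\{0,1\}^L$ the function $\Phi$ is a multilinear polynomial of degree at most $d$. The average of a product of $j$ distinct variables over the vectors with exactly $t$ ones is $\binom tj/\binom Lj$. Hence the average of $\Phi$ over these vectors is a polynomial $\varphi(t)$ of degree at most $d$. It satisfies $\varphi(0)=0$ and $0\le\varphi(t)\le R$ for $t=0,\dots,L$.

Let $D:=\max_{[0,L]}|\varphi'|$. On $[0,L]$ the values of $\varphi$ lie in $[-D/2,R+D/2]$. Markov's inequality states that a polynomial of degree at most $d$ that maps $[0,L]$ into an interval of length $M$ has derivative at most $d^2M/L$ in absolute value there. So $D\le d^2(R+D)/L$, and

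$$\varphi(1)\le D\le\frac{d^2R}{L-d^2}\le\frac{\epsilon R}k.$$

Finally, $\varphi(1)$ is the mean of the numbers $f(x^*+v^a)-f(x^*)$. ∎

**Proposition 2.** *Every feasible node of depth $i-1<k$ has a feasible child whose optimal value exceeds its own by at most $\epsilon R/k$.*

*Proof.* Let $X'$ and $x^*$ be as in Lemma 3. The interval $x_i^*+([\ell,u]-x_i^*)/L$ lies in $[\ell,u]$ and has length $(u-\ell)/L$. It therefore contains a grid point

$$\tau=x_i^*+(\xi-x_i^*)/L,\qquad\xi\in[\ell,u].$$

Consecutive values of $x_i$ on $X'$ differ by at most $\rho$. Indeed, if $x,x+g\in X'$ and $g_i>\rho$, then Lemma 1 gives $x+v\in X'$ with $0<v_i<g_i$. So there is $x'\in X'$ with $|x_i'-\xi|\le\rho/2$.

Apply Lemma 2 to $g:=x'-x^*$. For every $a$ we have $x^*+v^a\in X'$ and

$$|x_i^*+v_i^a-\tau|\le\Big|v_i^a-\frac{g_i}L\Big|+\frac{|x_i'-\xi|}L\le\frac{\rho(L-1)}L+\frac\rho{2L}<\rho.$$

Thus every point $x^*+v^a$ is feasible for some child, and Lemma 3 completes the proof. ∎

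Applying Proposition 2 $k$ times gives a node of depth $k$ with optimal value at most $f_{\min}+\epsilon R$. Together with Proposition 1, this proves Theorem 1.

## 4 The concave case

In this section we prove Theorem 2.

### 4.1 Description of the algorithm

First test feasibility and boundedness with the $2k+1$ ILPs of [6, Step 1]. Then add bounds as in Step 1 of Section 3.1, and run the following recursive procedure on (IP). At the end, return the best recorded point.

At a node of the recursion, some concave variables are fixed. Let $X'$ be its feasible set. Rename the free concave variables $x_1,\dots,x_\kappa$ so that $q_1\ge\dots\ge q_\kappa$, and write $\|z\|_q^2:=\sum_{i\le\kappa}q_iz_i^2$. If $\kappa=0$, the node is an ILP; solve it and record its solution, if any. Otherwise perform three steps.

**Step 1. Scale.** Minimize and maximize each of $x_1,\dots,x_\kappa$ over $X'$, and discard the node if $X'=\emptyset$. Let $x^0$ be one of the solutions found, and put

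$$\gamma:=\max_{i\le\kappa}\max_{x\in X'}q_i(x_i-x_i^0)^2.$$

**Step 2. Tangent linearizations.** For each $\theta=2^j\gamma$ with $j=0,\dots,\lceil\log_2\kappa\rceil$, set

$$\sigma_i:=\sqrt{\frac{\epsilon\theta}{16\kappa q_i}},\qquad s_i:=2\lfloor\sigma_i\rfloor+1.$$

For each $t\in\mathbb Z^\kappa$ with $\|t\|_2\le4.5\sqrt{\kappa/\epsilon}$, record an optimal solution of

$$\min_{x\in X'}\ f(x)+\sum_{i\le\kappa}q_i(x_i-x_i^0-s_it_i)^2.\tag{5}$$

The quadratic terms cancel, so (5) is an ILP.

**Step 3. Decomposition.** For each $j=1,\dots,\kappa$ and each $z\in\mathbb Z^j$ with $\|z\|_2^2\le2\rho^2j$, create a child by fixing $x_i=x_i^0+z_i$ for $i\le j$.

### 4.2 Operation count

The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. By placing a unit cube around each integer point, we see that a ball of radius $b\sqrt j$ contains at most $\big(4.14\,(b+\tfrac12)\big)^j$ integer points. Hence Step 3 creates at most $(8\rho)^j$ children for each $j$, and Step 2 solves at most $\kappa(21/\sqrt\epsilon)^\kappa$ ILPs.

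Put $A:=32/\sqrt\epsilon$. A node with $\kappa\geq1$ solves at most

$$4\kappa+1+\kappa(21/\sqrt\epsilon)^\kappa\le A^\kappa$$

ILPs, where the left side includes the initial test at the root. The inequality is immediate for $\kappa=1,2$, and afterwards the left side grows by a factor less than $A$ at each step.

The total number $N(\kappa)$ of ILPs for a node and its descendants therefore satisfies $N(0)=1$ and

$$N(\kappa)\le A^\kappa+\sum_{j=1}^\kappa(8\rho)^jN(\kappa-j).$$

Let $B:=A+16\rho$. Since $8\rho/B\le1/2$, induction gives $N(\kappa)\le AB^{\kappa-1}+16\rho B^{\kappa-1}=B^\kappa$.

### 4.3 Correctness of the algorithm

Let $x^*$ be optimal for (IP), and consider a deepest node for which $x^*$ is feasible. If $\kappa=0$, this node records an optimal solution. Assume $\kappa\ge1$, and put

$$z:=x^*-x^0,\qquad S:=\sum_{i\le\kappa}q_i,\qquad r:=\max_{x\in X'}\|x-x^0\|_q.$$

**Claim 1.** *We have $r^2\le8R$.*

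*Proof of claim.* Let $x^0+g\in X'$ attain $r$, and take $v$ from Lemma 1. By (C1), the points $x^0+v$ and $x^0+g-v$ lie in $X'$. Hence

$$2R\ge f(x^0+v)+f(x^0+g-v)-f(x^0)-f(x^0+g)=\tfrac12\big(\|g\|_q^2-\|g-2v\|_q^2\big).$$

It follows that $r^2\le4R+\rho^2S$.

No child contains $x^*$, so $\sum_{i\le j}(z_i^2-2\rho^2)>0$ for all $j\le\kappa$. Summation by parts, with $q_{\kappa+1}$ read as $0$, gives

$$\|z\|_q^2-2\rho^2S=\sum_{j\le\kappa}(q_j-q_{j+1})\sum_{i\le j}(z_i^2-2\rho^2)>0.$$

Thus $\rho^2S<r^2/2$, and the claim follows. ⋄

Since $\gamma\le r^2\le\kappa\gamma$, one of the values $\theta$ in Step 2 satisfies $0<r^2\le\theta\le2r^2$. For this value let $t_i$ be the integer nearest to $z_i/s_i$. As $s_i\ge\sigma_i$,

$$\|t\|_2\le\sqrt{\frac{16\kappa}{\epsilon\theta}}\,\|z\|_q+\frac{\sqrt\kappa}2\le4.5\sqrt{\kappa/\epsilon},$$

so this $t$ is tried. Since $z_i$ is an integer, $|z_i-s_it_i|\le\lfloor\sigma_i\rfloor$. The recorded solution $x$ of (5) therefore satisfies

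$$f(x)\le f(x^*)+\sum_{i\le\kappa}q_i\sigma_i^2=f_{\min}+\frac{\epsilon\theta}{16}\le f_{\min}+\epsilon R.$$

This proves Theorem 2.

## 5 The totally unimodular case

We prove Theorem 3 in Sections 5.1–5.3 and Theorem 4 in Section 5.4.

### 5.1 Description of the algorithm

Add bounds as in Section 3.1, and let $m$ now count all rows. The polytope $P$ is integral, and we may assume that it is not a single point. After translating by a vertex and dropping a constant, we have $0\in P$ and $f(x)=x^\top Hx+h^\top x$. Here $H$ is symmetric, and its block on the last $n-k$ variables is $\mathrm{diag}(q_j)$.

Let $\omega_j:=\max_{x\in P}(w_j-W_jx)$. Define a subspace and a norm on it by

$$V:=\{u:W_ju=0\text{ whenever }\omega_j=0\},\qquad\|u\|:=\max_{\omega_j>0}\frac{|W_ju|}{\omega_j}.$$

Every $x\in P$ lies in $V$ and has $\|x\|\le1$. Put $V_i:=\{u\in V:u_1=\dots=u_{i-1}=0\}$ and $K:=(n+1)^k$.

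**Step 1. Directions.** For $i=1,\dots,k$, let $\alpha_i$ be the largest positive $\alpha\in\{\omega_1,\dots,\omega_m\}$ for which the TU system

$$c\in V_i,\qquad c_i=1,\qquad\|Wc\|_\infty\le1,\qquad W_jc=0\ \text{ whenever }\omega_j<\alpha\tag{6}$$

is feasible, and let $c^i$ be an integral solution. If there is no such $\alpha$, put $\alpha_i:=0$ and $c^i:=0$. Call $i$ *long* if $\alpha_i\ge2m$, and *short* otherwise.

**Step 2. Change of variables.** Define linear functions of $x$ by $u^0:=x$ and

$$t_i:=u_i^{i-1},\qquad u^i:=u^{i-1}-t_ic^i,\qquad s_i:=(c^i)^\top H(u^{i-1}+u^i).$$

Each $t_i$ is an integral linear form in $y$. Let $\mathrm{sq}$ be the piecewise linear function that interpolates $\tau\mapsto\tau^2$ at the integers, and put

$$\tilde f(x):=\sum_{j>k}q_j\,\mathrm{sq}(u_j^k)+h^\top x+\sum_{i\le k}t_is_i.$$

Compute $T_i:=\max_P|t_i|$ and $S_i:=\max_P|s_i|$. Let $J$ be the set of long indices with $T_iS_i>0$. For $i\in J$ put

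$$a_i:=\tfrac12(t_i/T_i+s_i/S_i),\qquad b_i:=\tfrac12(t_i/T_i-s_i/S_i).$$

Then $t_is_i=T_iS_i(a_i^2-b_i^2)$, and $|b_i|\le1$ on $P$.

**Step 3. Convex subproblems.** Let $G:=\lceil mK\sqrt{2k/\epsilon}\,\rceil$. For every choice of $\mu_i\in\frac1G\mathbb Z\cap[-1,1]$ for $i\in J$, and of integers $\tau_i$ with $|\tau_i|\le2mK$ for short $i$, solve

$$\min\Big\{\tilde f(x)+\sum_{i\in J}T_iS_i(b_i-\mu_i)^2:\ x\in P,\ y\in\mathbb Z^k,\ t_i=\tau_i\text{ for short }i\Big\}.\tag{7}$$

**Step 4. Rounding.** Let $\hat x$ be the solution from Step 3 with the least value of $\tilde f$. Return a vertex of $\{x\in P:\lfloor\hat x\rfloor\le x\le\lceil\hat x\rceil\}$ that minimizes $\tilde f$.

### 5.2 Operation count

Steps 1 and 2 require polynomially many linear programs. On the polytope of Step 4 the vector $y$ is constant, so the $t_i$ and the vector $u^k-x$ are constant and integral. Hence $\tilde f$ is affine there, and Step 4 is a linear program over an integral polytope.

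There are at most $(4G+1)^k$ problems (7). For fixed $k$ this is $\epsilon^{-k/2}$ times a polynomial. It remains to solve each of them in polynomial time.

On the feasible set of (7), the product $t_is_i$ is linear for short $i$ and zero for long $i\notin J$. For $i\in J$ the added term cancels $-T_iS_ib_i^2$. So the objective is a convex quadratic plus $\sum_jq_j\,\mathrm{sq}(u_j^k)$.

The function $\mathrm{sq}$ is even and is nondecreasing on $[0,\infty)$. Thus for an integer $r\ge0$ and $|\tau|\le2^{r+1}$,

$$\mathrm{sq}(\tau)=\min\{\mathrm{sq}(\xi-2^r)+2^{r+1}\xi-4^r:\ |\tau|\le\xi\le2^{r+1}\},$$

because the expression being minimized equals $\mathrm{sq}(\xi)$. Here $|\xi-2^r|\le2^r$. Iterating, and ending with $\mathrm{sq}(\tau)=|\tau|$ on $[-1,1]$, we represent each $\mathrm{sq}(u^k_j)$ by a linear program of polynomial size. Therefore (7) is a mixed integer convex quadratic program of polynomial size with $k$ integer variables. For fixed $k$, such programs can be solved exactly in polynomial time [8, Theorem 3].

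### 5.3 Correctness of the algorithm

**Claim 2.** *For $x\in P$ and $i\le k$ we have $u^i\in V_{i+1}$, $\|u^i\|\le(n+1)^i$ and $|t_i|\le K\alpha_i$. Moreover, $\tilde f=f$ on $X$.*

*Proof of claim.* We first show that

$$|u_i|\le n\alpha_i\|u\|\qquad\text{for all }u\in V_i.\tag{8}$$

We may assume $u_i>0$. Decompose $u$ as in (C3). Some vector $c$ in the decomposition has $c_i=1$ and coefficient $\lambda\ge u_i/n$. It lies in $V_i$, and every row with $W_jc\ne0$ satisfies $\omega_j\|u\|\ge|W_ju|\ge\lambda$. So $c$ solves (6) with $\alpha$ equal to the least of these $\omega_j$. Hence $\alpha_i\geq\lambda/\|u\|$, which proves (8).

Now let $u^{i-1}\in V_i$. If $\alpha_i=0$, then $t_i=0$ by (8). Otherwise $c_i^i=1$ and $\|c^i\|\le1/\alpha_i$. In both cases $u^i\in V_{i+1}$ and $\|u^i\|\le(n+1)\|u^{i-1}\|$. The stated bounds follow by induction and (8).

Finally, $t_is_i=(u^{i-1})^\top Hu^{i-1}-(u^i)^\top Hu^i$, and the first $k$ coordinates of $u^k$ vanish. Summing over $i$ gives

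$$x^\top Hx=\sum_{i\le k}t_is_i+\sum_{j>k}q_j(u_j^k)^2.$$

For $x\in X$ the vector $u^k$ is integral, so $\tilde f(x)=f(x)$. ⋄

**Claim 3.** *If $i$ is long, then $T_iS_i\le8m^2K^2R$.*

*Proof of claim.* For each row choose a point of $P$ that maximizes its slack, and let $\bar x$ be the mean of these $m$ points. Let $u\in V$ with $\|u\|\le1$. The two points $z^\pm:=\bar x\pm u/(2m)$ have slack at least $\omega_j/(2m)$ in row $j$.

By total unimodularity, each $z^\pm$ is a convex combination of integer points $x$ with $\lfloor Wz^\pm\rfloor\le Wx\le\lceil Wz^\pm\rceil$. These points have slack at least $\lfloor\omega_j/(2m)\rfloor$ in row $j$. Put $\beta:=\lfloor\alpha_i/(2m)\rfloor\ge\alpha_i/(4m)$. By (6), both $x$ and $x+\beta c^i$ lie in $X$.

The function $x\mapsto f(x+\beta c^i)-f(x)$ is affine, so its absolute value at $z^+$ and at $z^-$ is at most $R$. The difference of these two values is $2\beta(c^i)^\top Hu/m$. Hence

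$$|(c^i)^\top Hu|\le mR/\beta\le4m^2R/\alpha_i.$$

Claim 2 now gives $S_i\le8m^2KR/\alpha_i$ and $T_i\le K\alpha_i$. ⋄

Let $x^*$ be optimal for (IP). By Claim 2, Step 3 tries the values $\tau_i=t_i(x^*)$ together with some $\mu$ satisfying $|b_i(x^*)-\mu_i|\le1/(2G)$ for all $i\in J$. By Claim 3, the value of this problem (7) is at most

$$f_{\min}+\frac{8km^2K^2R}{4G^2}\le f_{\min}+\epsilon R.$$

The terms added to $\tilde f$ in (7) are nonnegative, so $\tilde f(\hat x)\le f_{\min}+\epsilon R$. Step 4 returns a point $x\in X$ with $f(x)=\tilde f(x)\le\tilde f(\hat x)$. This proves Theorem 3.

### 5.4 Hardness

Fix $k$. Take a CNF formula with $M$ nonempty clauses, none containing a variable twice. After padding, its $N=kr$ variables form $k$ groups of $r$. We build a circulation problem. Unless stated otherwise, lower bounds and linear costs are zero.

**The network.** For each group $i$, create nodes $s^i,t^i$ and an uncapacitated arc $t^i\to s^i$ with flow $y_i$. For each clause $c$, create nodes $p_c,p_c'$ and an arc $p_c\to p_c'$ with upper bound $N$ and lower bound $1-\nu_c$, where $\nu_c$ is the number of negative literals in $c$. Nonzero lower bounds can be converted into supplies by translating the flow.

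For each pair $(i,c)$, create a *counter* with nodes $s_j,t_j$ for $j=0,\dots,r$, where $s_r=s^i$ and $t_r=t^i$. For $j=1,\dots,r$, with $T:=2^{j-1}-1$, level $j$ of the counter has six arcs:

* two *straight arcs* $s_j\to s_{j-1}$ and $t_{j-1}\to t_j$, of capacity $T$;
* two *cross arcs* $s_j\to t_{j-1}$ and $s_{j-1}\to t_j$, of capacity $T$ and cost $8T+4$;
* two *bit arcs*, of capacity 1 and cost $4T+2$. They are $s_j\to p_c$ and $p_c'\to t_j$ if the $j$th variable of group $i$ occurs positively in $c$. They are $s_j\to p_c'$ and $p_c\to t_j$ if it occurs negatively, and $s_j\to p_c$ and $p_c\to t_j$ if it does not occur.

The objective is

$$f:=M\cdot(\text{total linear cost})-4\sum_{i\le k}y_i^2.$$

**Claim 4.** *The problem is feasible and $f_{\min}\ge0$. Equality holds if and only if the formula is satisfiable.*

*Proof of claim.* Consider a feasible circulation and one counter. Let $A,C,D$ be the total flows on the straight, cross and bit arcs of level $j$. Put $\tau_j:=A+C+D$ and $\tau_0:=0$. Conservation at $s_{j-1}$ and $t_{j-1}$ gives $\tau_{j-1}=A-C$. The cost of the level is

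$$(4T+2)(2C+D)=\tau_j^2-\tau_{j-1}^2+\eta_j,\qquad\eta_j:=(2C+D)(4T+2-2A-D).$$

Here $\eta_j\ge0$, since $A\le2T$ and $D\le2$. Write $\tau^{ic}$ for the value $\tau_r$ of counter $(i,c)$. Conservation at $s^i$ and $t^i$ gives $\sum_c\tau^{ic}=2y_i$. Summing over all levels of all counters, we obtain

$$f=M\sum\eta_j+\sum_i\sum_{c<c'}(\tau^{ic}-\tau^{ic'})^2\ge0.\tag{9}$$

Suppose that $f=0$. Then each level satisfies $C=D=0$, or $A=2T$ and $D=2$. Its two bit arcs thus carry a common value $b_j\in\{0,1\}$, and $\sigma_j:=\tau_j/2$ satisfies

$$\sigma_0=0,\qquad\sigma_j=\begin{cases}\sigma_{j-1}&\text{if }b_j=0,\\2^j-1-\sigma_{j-1}&\text{if }b_j=1.\end{cases}\tag{10}$$

By induction on $j$, the map $(b_1,\dots,b_j)\mapsto\sigma_j$ is a bijection onto $\{0,\dots,2^j-1\}$; it is the reflected Gray code. By (9), all counters of a group have the same $\sigma_r$, and hence the same bits. These bits define a truth assignment. The flow on $p_c\to p_c'$ equals the number of true literals of $c$ minus $\nu_c$. Its lower bound therefore says that $c$ is satisfied.

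Conversely, choose for each clause an assignment that satisfies it, use this assignment as the bits of the clause's $k$ counters, and define $\sigma_j$ by (10).

* If $b_j=0$, send $\sigma_{j-1}$ on each straight arc and nothing on the other arcs of the level.
* If $b_j=1$, send $T$ on each straight arc, $T-\sigma_{j-1}$ on each cross arc, and 1 on each bit arc.

These flows extend to a feasible circulation in which all $\eta_j$ vanish. If the formula is satisfiable, we can use the same assignment for every clause, and then (9) gives $f=0$. ⋄

Level $j$ costs at most $(4T+2)^2\le4^{j+1}$, so $R\le f_{\max}<6kM^24^r$. The objective is integer valued. Hence for

$$\epsilon:=\frac1{6kM^24^r}$$

every $\epsilon$-approximate solution is optimal and decides satisfiability. The network has polynomial size, so the case $k=1$ proves NP-hardness.

Finally, suppose that an algorithm as in Theorem 4 exists, where we may assume $\delta<k/2$. It decides CNF satisfiability in time $2^{(1-2\delta/k)N}\,\mathrm{poly}(N,M)$, which contradicts SETH. This proves Theorem 4. Since the flow polytope is integral and $f$ is concave, the NP-hardness also holds for continuous flows.
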